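\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gt}{\tilde{\mathbf{G}}}
\newcommand{\Ub}{\bar{\mathbf{U}}}
\newcommand{\Sigb}{\bar{\mathbf{\Sigma}}_p}

\title{Parallel approximation of Givens products\\ and application to PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many parallel stages are needed to apply a product of $g$ extended Givens transformations in dimension $d$ when a squared Frobenius error $\epsilon d$ is allowed. Grouping the given factors can leave as many as $g$ stages. Let $\tau=g/(\epsilon d)\ge2$. We show that, whatever the indices and angles, $O(\tau)$ stages suffice with $O(g)$ scratch coordinates, and $O(\lceil g/d\rceil\,\tau\log^2\tau)$ stages suffice with none. We prove two lower bounds for $\epsilon\le1/10$ and $\tau$ between a large constant and $\log_2(\epsilon d)$. The first count is optimal up to a constant. The second is optimal up to a factor $O(\log^3\tau)$ in a restricted model that contains our construction, where the factors are matrix blocks that may be copied but not opened. We apply the construction to fast PCA projections.
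\end{abstract}

\section{Introduction}

A product of $g$ plane rotations and reflections can be applied to a vector with $6g$ operations. Rusu and Rosasco \cite{RR} use such products, with $g$ of order $d$ or $d\log d$, to approximate $d\times d$ orthogonal matrices and principal components in the Frobenius norm. Their experiments also record the number of \emph{stages}, that is, of groups of factors with disjoint indices that can run simultaneously. They give no bound on this number. A stage holds up to $d/2$ factors, so one would hope for about $g/d$ stages. But the indices are learned, and if all factors share an index then grouping them leaves $g$ stages.

The known parallel schemes do not settle the question. Any orthogonal matrix takes $O(d)$ stages \cite{SK,Clements}, and any $p$ orthonormal columns take $O(p\log d)$ stages \cite[Theorem~45]{AA}. These bounds ignore $g$. They cannot become polylogarithmic for general matrices, which need $\Omega(d^2/\log d)$ factors even approximately \cite{FB}. Recent shallow circuits for arbitrary unitaries \cite{NSY} use a different model, with qubit gates and ancillas. Brent's scheduling principle \cite{Brent} and the butterfly representations of \cite{Dao} both pay for the depth of the given circuit. Valiant's method \cite{Valiant} lowers the depth by cutting wires, but some graphs of linear size keep polynomial depth after any small enough constant fraction of their edges is cut \cite{Schnitger}. We know of no earlier bound that takes every product of $O(d)$ factors to a bounded, or even polylogarithmic, number of stages on the same $d$ coordinates.

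We show that the depth of the given product is irrelevant once a small Frobenius error is accepted. Allow squared error $\epsilon d$ and let $\tau=g/(\epsilon d)\ge2$.
\begin{itemize}
\item With $w\ge6$ scratch coordinates, $O(\lceil g/w\rceil\tau)$ stages and $O(\tau g)$ factors suffice (Theorem~\ref{t:scratch}). Without scratch, $O(\lceil g/d\rceil\tau\log^2\tau)$ stages suffice (Theorem~\ref{t:inplace}). For fixed $\epsilon$, the latter is $O(1)$ when $g=O(d)$ and at most $\log^{2+o(1)}d$ when $g=O(d\log d)$.
\item If $\epsilon<1/2$ and $8\le\tau\le\log_2(\epsilon d)$, some products need more than $\tau/2$ stages with any amount of scratch (Theorem~\ref{t:stages}).
\item If moreover $\epsilon\le1/10$ and $\tau$ exceeds a large constant, the growth from $g$ to $\tau g$ factors is necessary up to $O(\log\tau)$, for approximations with at most $\tau^3$ stages that treat the factors as indivisible blocks (Theorem~\ref{t:work}). In that model, the exponent $2$ in $\log^{2+o(1)}d$ is optimal.
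\end{itemize}

The construction runs all the factors at once, over and over, as a pipeline. The input leaks in slowly and the output is accumulated. This mechanism is the \emph{transducer} of Belovs, Jeffery and Yolcu \cite{BY,BJY}. It works here because a typical input meets only $2g/d$ factors, an instance of the time-delay sum rule for lossless systems \cite{Smith}. We add an error bound in the nuclear norm, which lets many small pipelines be chained, and a way to remove the scratch space. The removal adapts Whitehead's lemma \cite{Milnor} and the halving arguments used for commutators in \cite{FH}. The first lower bound is a standard light-cone argument. The second combines an energy estimate with acyclic graphs that look almost undirected, an idea taken from \cite{CMM,GMR}.

Section~2 describes the pipeline, Section~3 states the upper and lower bounds, and Section~4 treats PCA. The theorems are proved in the supplementary materials.

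\section{The parallel algorithm}

\subsection{Factors, stages and scratch coordinates}

A \emph{factor} is an extended Givens transformation in the sense of \cite{RR}. It equals the identity except for an orthogonal $2\times2$ block $\Gt$ on two indices $i\ne j$, which it is said to \emph{touch}. Let $\mathcal F_g$ be the set of products of $g$ factors on $\R^d$, identity factors included. A \emph{stage} is a product of factors with pairwise disjoint indices. We assume $d\ge5$.

We approximate $\m U\in\mathcal F_g$ by a product $\m V$ of stages on $\R^{d+w}$. The last $w$ coordinates are \emph{scratch} and start at zero. Let $\m J:\R^d\to\R^{d+w}$ append these zeros. We call $\m V$ \emph{$\epsilon$-accurate} if
\begin{equation}\label{e:acc}
\|\m V\m J-\m J\m U\|_F^2\le\epsilon d,\qquad\text{and we write}\qquad \tau=\frac{g}{\epsilon d}.
\end{equation}
Thus $\epsilon$ is the relative mean squared error on isotropic inputs. If $w=0$, we say that $\m V$ is \emph{in place}.

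We use three elementary facts. First, a permutation matrix takes two stages, since a swap is a factor and every permutation is a product of two involutions. Second, the nuclear norm controls \eqref{e:acc}:
\begin{equation}\label{e:nuc}
\|\m V\m J-\m J\m U\|_F^2\le2\,\|\m V\m J-\m J\m U\|_*,
\end{equation}
because all singular values of the error are at most $2$. Third, by the triangle inequality, errors add even if the scratch is not reset:
\begin{equation}\label{e:add}
\|\m V_2\m V_1\m J-\m J\m U_2\m U_1\|_*\le\|\m V_1\m J-\m J\m U_1\|_*+\|\m V_2\m J-\m J\m U_2\|_*.
\end{equation}

\subsection{The pipeline}

Let $\m B=\m G_h\cdots\m G_1$, where $\m G_k$ has the block $\Gt_k$ on indices $i_k,j_k$. Untouched coordinates are left alone. Each touched coordinate $x_i$ receives two scratch coordinates, a \emph{port} $q_i$ and an \emph{accumulator} $y_i$. Each factor receives two \emph{latches} $z_{k,i_k}$ and $z_{k,j_k}$. This is at most $6h$ scratch coordinates. If $k_1<\dots<k_m$ are the factors that touch $i$, the permutation $\m\Pi$ moves the stored values one place along the cycle
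\[
q_i\to z_{k_1,i}\to\dots\to z_{k_m,i}\to q_i .
\]
For an integer $L\ge1$, define the triangular window
\begin{equation}\label{e:window}
\phi_t=\frac{\min(t,2L-t)}{\sqrt{(2L^3+L)/3}}\quad(0<t<2L),\qquad
\alpha_t=\Big(\sum_{u>t}\phi_u^2\Big)^{1/2},\qquad
\beta_t=\Big(\sum_{u\le t}\phi_u^2\Big)^{1/2},
\end{equation}
with $\phi_t=0$ for all other $t$. Then $\sum_t\phi_t^2=1$, and every update in Algorithm~\ref{a:pipe} is orthogonal.

\begin{algorithm}[ht]
\caption{Pipelined approximation of a Givens product}\label{a:pipe}
\begin{algorithmic}
\State \textbf{Input:} The factors of $\m B$ and an integer $L\ge1$.
\State \textbf{Output:} The product $\m T$ of the stages below.
\State Draw independent uniform signs $\sigma_1,\dots,\sigma_{2L-1}\in\{\pm1\}$.
\For{round $t=1$ \textbf{to} $2L-1$}
\State \emph{Stage 1.} For all touched $i$: $(x_i,q_i)\gets\alpha_{t-1}^{-1}(\alpha_tx_i-\phi_tq_i,\ \phi_tx_i+\alpha_tq_i)$.
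\State \emph{Stages 2, 3.} Apply $\m\Pi$.
\State \emph{Stage 4.} For all $k$, apply $\Gt_k$ to $(z_{k,i_k},z_{k,j_k})$. For all touched $i$:
\State \qquad $(y_i,q_i)\gets\beta_t^{-1}\big(\beta_{t-1}y_i+\phi_tq_i,\ \sigma_t(\beta_{t-1}q_i-\phi_ty_i)\big)$.
\EndFor
\State \emph{Last stage.} Swap $x_i$ and $y_i$ for all touched $i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy of one pipeline]\label{t:pipe}
For any product $\m B$ of $h$ factors, Algorithm~\ref{a:pipe} uses $8L-3$ stages, at most $18Lh$ factors and at most $6h$ scratch coordinates, and
\[
\E\,\|\m T\m J-\m J\m B\|_*\le\frac{22h}{L}.
\]
In particular, some choice of the signs meets this bound.
\end{theorem}

The bound does not involve the longest chain of dependent factors in $\m B$. Such a chain may be far longer than $2L$, in which case no value gets through all of it.

\begin{rem}[Cost of the conversion]
Algorithm~\ref{a:pipe} solves no optimization problem. It copies the given blocks and adds swaps and blocks determined by \eqref{e:window} and the signs. The nuclear norm bounds of Theorems~\ref{t:scratch} and~\ref{t:inplace} also hold in expectation, so random signs meet twice these bounds with probability at least $1/2$.
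\end{rem}

\section{Analysis of the number of stages}

Running one pipeline per segment of the product trades scratch space for stages.

\begin{theorem}[A bound with scratch]\label{t:scratch}
Let $\m U\in\mathcal F_g$, and let $w\ge6$ and $L\ge1$ be integers. Some $\m V$ with $w$ scratch coordinates, at most $8L\lceil12g/w\rceil$ stages and at most $18Lg$ factors satisfies
\[
\|\m V\m J-\m J\m U\|_*\le22g/L.
\]
Hence, for $\tau\ge2$, accuracy $\epsilon$ costs $O(\lceil g/w\rceil\tau)$ stages and $O(\tau g)$ factors.
\end{theorem}

The model of \cite{RR} has no scratch. We cannot simply use other data coordinates in its place, because the pipeline scrambles whatever its scratch initially holds. The next result repairs this at the price of two logarithms of $\tau$.

\begin{theorem}[A bound in place]\label{t:inplace}
Let $\m U\in\mathcal F_g$ and $L=2^\ell$ with an integer $\ell\ge1$. Some product $\m V$ of at most $320\lceil g/d\rceil\,\ell L$ stages on $\R^d$ satisfies
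\[
\|\m V-\m U\|_*\le184\,\ell g/L.
\]
Hence, for $\tau\ge2$, accuracy $\epsilon$ costs $O(\lceil g/d\rceil\,\tau\log^2\tau)$ stages in place.
\end{theorem}

So any approximation in $\mathcal F_g$, found greedily or otherwise, can be made this shallow while its Frobenius distance to the target grows by at most $\sqrt{\epsilon d}$. We turn to the limits of such conversions.

\begin{theorem}[A lower bound on the stages]\label{t:stages}
Suppose that $\epsilon<1/2$ and $8\le\tau\le\log_2(\epsilon d)$. There is $\m U\in\mathcal F_g$ such that every $\epsilon$-accurate $\m V$, with any amount of scratch, has more than $\tau/2$ stages.
\end{theorem}

In this range the worst case is therefore $\Theta(\tau)$ stages when $w\ge g$, and Theorem~\ref{t:inplace} is optimal up to $O(\log^2\tau)$ when $g=O(d)$.

For $g\gg d$, Theorem~\ref{t:inplace} has the additional factor $g/d$. It arises because each factor is repeated about $\tau$ times and a stage holds only $d/2$ factors. To show that the repetition is needed, we allow the factors to be blocks, as one does for matrix multiplication algorithms that may not use commutativity.

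In the \emph{block model}, each coordinate is a vector in $\R^b$, each $\Gt_k$ is an orthogonal $2b\times2b$ matrix, and the error allowed in \eqref{e:acc} is $\epsilon db$. We say that $\m V$ is \emph{assembled from} $\m U$ if each of its factors has as its block either a copy of some $\Gt_k$ or $\Gt_k^T$, or a scalar block $\m R\otimes\m I_b$ with $\m R\in O(2)$. The positions of all factors and the matrices $\m R$ may depend on $\m U$ in any way. Theorems~\ref{t:pipe}--\ref{t:inplace} hold for every $b$ with an assembled $\m V$, the nuclear norm bounds being multiplied by $b$.

\begin{theorem}[A lower bound on the work, block model]\label{t:work}
There are absolute constants $c,C>0$ with the following property. Suppose that $\epsilon\le1/10$ and $C\le\tau\le\log_2(\epsilon d)$. For some block size $b$ there is a product $\m U$ of $g$ block factors on $d$ coordinates such that every $\epsilon$-accurate $\m V$ assembled from $\m U$ with at most $\tau^3$ stages has at least
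\[
c\,\tau g/\log\tau
\]
factors, whatever the scratch. Consequently, every $\epsilon$-accurate $\m V$ assembled from $\m U$ with $w$ scratch coordinates has at least $c\,\tau g/((d+w)\log\tau)$ stages.
\end{theorem}

\begin{rem}[The case $g=d\log_2d$]
Fix $\epsilon\le1/10$ and apply Theorem~\ref{t:work} with $\lfloor\epsilon d\log_2(\epsilon d)\rfloor\le g$ factors. In the block model, the worst-case number of stages in place is then between $\Omega(\log^2d/\log\log d)$ and $O(\log^2d\,(\log\log d)^2)$. The proof needs a large $b$. For $b=1$ the upper bound stands, but our lower bound is only the $\Omega(\log d)$ of Theorem~\ref{t:stages}.
\end{rem}

\subsection{The error in the operator norm}

A small nuclear norm leaves few directions with a large error. Correcting these one at a time gives a guarantee for every input.

\begin{theorem}[A bound in the operator norm]\label{t:op}
Let $g\ge d$, $0<\delta\le1$ and $\m U\in\mathcal F_g$. Some product $\m V$ of
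$O\big(g(\delta d)^{-1/2}\log^{3/2}(d/\delta)\big)$
stages on $\R^d$ satisfies $\|\m V-\m U\|_2\le\delta$.
\end{theorem}

For $g=O(d\log d)$ and fixed $\delta$, this is at most $d^{1/2+o(1)}$ stages. We do not claim that the exponent is optimal.

\section{Application: parallel PCA projections}

The fast projections of \cite{RR} are the transposes of matrices $\Ub\Sigb$, where $\Ub\in\mathcal F_g$ and $\Sigb$ is a $d\times p$ diagonal matrix. They often ignore many features: on five of the seven datasets in \cite[Table~1]{RR}, at most $72\%$ are used. Unused coordinates can serve as scratch, which removes the logarithms of Theorem~\ref{t:inplace}.

\begin{cor}[Stages of a projection]
Suppose that $\|\Sigb\|_2\le1$ and that $w\ge6$ of the coordinates $p+1,\dots,d$ are touched by no factor of $\Ub\in\mathcal F_g$. For every integer $L\ge1$, some product $\m V$ of at most $8L\lceil12g/w\rceil$ stages on $\R^d$ satisfies $\|\m V\Sigb-\Ub\Sigb\|_F^2\le44g/L$.
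\end{cor}

Indeed, after reordering we have $\Ub=\m U'\oplus\m I_w$ and $\Sigb=\m J\m\Sigma'$ with $\|\m\Sigma'\|_2\le1$. The error equals $(\m V\m J-\m J\m U')\m\Sigma'$, so Theorem~\ref{t:scratch} and \eqref{e:nuc} apply.

If $g\ge\max(6,\epsilon p)$ and $d\ge p+3g$, then $w\ge g$, and squared error $\epsilon p$ costs $O(g/(\epsilon p))$ stages. For unit weights, Theorem~\ref{t:stages} in dimension $p$ shows that this is optimal when $\epsilon<1/2$ and $8\le g/(\epsilon p)\le\log_2(\epsilon p)$.

\subsection{Comparison with fixed indices}

Some methods fix a butterfly pattern of indices and learn only the angles \cite{ML}. Theorem~\ref{t:inplace} limits what is gained by learning the indices too.

\begin{cor}[One pattern for all products]
Let $d$ be a power of two and $\tau\ge2$. There is a list of $O(\lceil g/d\rceil\,\tau\log^2\tau\cdot d\log d)$ index pairs, depending only on $d,g,\epsilon$, on which every $\m U\in\mathcal F_g$ has an $\epsilon$-accurate approximation in place.
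\end{cor}

To see this, conjugate each stage of Theorem~\ref{t:inplace} by a permutation so that it acts on the pairs $(1,2),(3,4),\dots$. A Bene\v s network \cite{Benes} realizes any permutation by swaps and identities on $2\log_2d-1$ fixed stages. Thus, at fixed accuracy, $d\log^{3+o(1)}d$ factors with prescribed indices match all products of $O(d\log d)$ factors with learned ones.

\subsection{Comparison with general transducers}

The shift $\m\Pi$ followed by the blocks $\Gt_k$ is a transducer for $\m B$ in the sense of \cite{BJY}. Its catalyst is the list of intermediate values, and the squared norms of the catalysts of an orthonormal basis sum to $2h$. With this observation, the construction behind \cite[Theorem~3.2]{BJY} already gives squared Frobenius error $O(h/L)$ in $L$ rounds, using $L$ copies of the data register.

That estimate chains poorly, since squared Frobenius errors need not add: over $m$ segments the triangle inequality loses a factor $m$. The smooth window gives the nuclear norm bound, for which \eqref{e:add} loses nothing. The random signs, a standard dephasing device, let one port replace the $L$ copies.

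\section{Conclusions}

Up to a prescribed Frobenius error, the number of stages of a Givens product is bounded in terms of $g/d$ and the accuracy alone. For $\epsilon\le1/10$ and $C\le\tau\le\log_2(\epsilon d)$, the worst case with enough scratch is $\Theta(\tau)$ stages, and in the block model reaching it multiplies the work by $\tau$, up to a logarithm. The constants are large and we make no claim about running times at practical sizes.

The main question left open is whether Theorem~\ref{t:work} holds for scalar factors. It would also be useful to have matching lower bounds for $\tau\gg\log d$ and in the operator norm.

\section*{Supplementary materials}

\noindent\textbf{Proof of Theorem~\ref{t:pipe}.}
There are $4(2L-1)+1=8L-3$ stages. With $n\le2h$ touched coordinates, a round has at most $n+(n+2h)+(h+n)\le9h$ factors, so the total is at most $18Lh$. Untouched coordinates contribute no error, and we regard $\m B$ as an $n\times n$ matrix.

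\emph{The mean output.} Let $\m G_k(\zeta)$ be $\m G_k$ with its block multiplied by $\zeta\in\mathbb C$, and write
\[
\m B(\zeta)=\m G_h(\zeta)\cdots\m G_1(\zeta)=\sum_m\m B_m\zeta^m .
\]
This matrix is unitary for $|\zeta|=1$, and $\m B(1)=\m B$. In the expansion of the product over paths, $\m B_m$ collects the paths that pass through exactly $m$ blocks.

The matrix $\m T$ is affine in each sign separately, so $\E\m T$ is obtained by setting every $\sigma_t=0$. Consider that run on the input $\m J\xi$. The port is zero at the start of each round. By induction, Stage~1 of round $t$ leaves $\alpha_t\xi$ in the data register and $\phi_t\xi$ in the port. A value enters its first latch in the round in which it is injected, and it spends one round in each block it meets. So after the shift in round $t$ the port holds
\[
o_t=\sum_m\phi_{t-m}\m B_m\xi .
\]
The accumulator obeys $\beta_ty^{(t)}=\beta_{t-1}y^{(t-1)}+\phi_to_t$ and ends at $\sum_t\phi_to_t$. Therefore
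\[
\m M:=\m J^T(\E\m T)\m J=\sum_{m,t}\phi_t\phi_{t-m}\m B_m=\int_{-\pi}^{\pi}\m B(e^{\mathrm i\omega})\,d\mu(\omega),\qquad
d\mu=\Big|\sum_t\phi_te^{\mathrm it\omega}\Big|^2\frac{d\omega}{2\pi},
\]
where $\mu$ is a symmetric probability measure.

\emph{The nuclear norm.} Put $\m X=\m T\m J-\m J\m B$ and $\m D(\omega)=\m B(e^{\mathrm i\omega})-\m B$. Since $\m T\m J$ and $\m J\m B$ are isometries,
\[
\E\,\m X^T\m X=2\m I-\m B^T\m M-\m M^T\m B=\int\m D(\omega)^*\m D(\omega)\,d\mu(\omega)=\mathcal D^*\mathcal D,
\]
where $\mathcal D:\mathbb C^n\to L^2(\mu)\otimes\mathbb C^n$ maps $\xi$ to the function $\m D(\cdot)\xi$. The trace of the square root is concave on positive semidefinite matrices, so $\E\|\m X\|_*\le\|\mathcal D\|_*$. As $\m D(0)=0$,
\[
\mathcal D=\int_0^\pi\Big(1_{(\nu,\pi]}\otimes\m D'(\nu)-1_{[-\pi,-\nu)}\otimes\m D'(-\nu)\Big)d\nu .
\]
Here $f\otimes\m A$ maps $\xi$ to $f(\cdot)\m A\xi$ and has nuclear norm $\|f\|_{L^2(\mu)}\|\m A\|_*$. By the product rule, $\m D'(\nu)$ is a sum of $h$ partial isometries of rank $2$. Thus $\|\m D'(\nu)\|_*\le2h$, and
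\begin{equation}\label{e:tail}
\E\|\m X\|_*\le4h\int_0^\pi\mu\big((\nu,\pi]\big)^{1/2}d\nu .
\end{equation}

\emph{The window.} The triangle is the convolution of two boxes of length $L$, so
\[
\Big|\sum_t\phi_te^{\mathrm it\omega}\Big|^2=\frac{3}{2L^3+L}\,\frac{\sin^4(L\omega/2)}{\sin^4(\omega/2)}\le\frac{3\pi^4}{2L^3\omega^4}.
\]
Hence $\mu((\nu,\pi])\le\min\{\frac12,\frac14(\pi/(L\nu))^3\}$. Splitting the integral in \eqref{e:tail} at $\pi/L$ bounds it by $(1+2^{-1/2})\pi/L$, and $4\pi(1+2^{-1/2})<22$. In the block model the only change is that the partial isometries have rank $2b$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:scratch}.}
Since $\lfloor w/6\rfloor\ge w/12$, we can cut the product into at most $\lceil12g/w\rceil$ consecutive segments of at most $\lfloor w/6\rfloor$ factors. Apply Theorem~\ref{t:pipe} to each, on the same scratch, and add the errors by \eqref{e:add}. For the last claim take $L=\lceil44\tau\rceil$ and use \eqref{e:nuc}.\hfill$\blacksquare$

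\medskip
\noindent\textbf{Proof of Theorem~\ref{t:inplace}.}
We first show that a commutator can be applied while approximately restoring the scratch, whatever it holds. We then reduce a general product to a few commutators.

\emph{Commutators.} Let $\m B$ be a product of $h'$ factors and $\m P$ a permutation matrix on the same space. Theorem~\ref{t:pipe} gives $\m T$ with $\|\m T\m J-\m J\m B^T\|_*\le22h'/L$. Compare
\begin{align*}
\m T(\m P^T\oplus\m I)\m T^T&=\m I+(\m T\m J)(\m P^T-\m I)(\m T\m J)^T,\\
(\m B^T\m P^T\m B)\oplus\m I&=\m I+(\m J\m B^T)(\m P^T-\m I)(\m J\m B^T)^T.
\end{align*}
Since $\|\m P^T-\m I\|_2\le2$, they differ by at most $4\cdot22h'/L$ in nuclear norm. Multiplying by $\m P\oplus\m I$, we find that
\begin{equation}\label{e:comm}
(\m P\m B^T\m P^T\m B)\oplus\m I_{6h'}\ \text{ is within }88h'/L\text{ of a product of }16L-2\text{ stages.}
\end{equation}
This compares full square matrices, so the $6h'$ additional coordinates may hold data.

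\emph{Moves.} Let $h$ be a power of two with $5h\le d$, and let $\m W$ be a product of $h$ factors. Fix a set $\Omega$ of $2h$ coordinates containing all that it touches. A \emph{move} writes the current matrix as $\m A\m B$, each a product of $h/2$ factors inside $\Omega$, and replaces it by $\m A\,\m P\m B\m P^T$ for a permutation $\m P$ of $\Omega$. In other words, it relabels the indices of half of the factors. We have
\[
\m A\m B=(\m A\,\m P\m B\m P^T)\,(\m P\m B^T\m P^T\m B).
\]
By \eqref{e:comm}, using $3h$ coordinates outside $\Omega$, an approximation of the new matrix yields one of the old matrix at a cost of $16L-2$ stages and error $44h/L$.

\emph{Splitting.} Suppose that the current matrix is a product of $2^j$ pieces that touch disjoint sets of coordinates, each with $h/2^j\ge2$ factors. Initially $j=0$. Cut piece $i$ into halves $\m A_i\m B_i$, and put $\m A=\prod_i\m A_i$ and $\m B=\prod_i\m B_i$. Factors of different pieces commute, so the matrix is $\m A\m B$. Each of $\m A,\m B$ touches at most $h$ coordinates, so some $\m P$ sends those of $\m B$ away from those of $\m A$. This move produces $2^{j+1}$ disjoint pieces.

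If $h\le L$, then after $\log_2h\le\ell$ moves the matrix is a single stage, which we apply exactly. Otherwise we stop after $\ell$ moves, with $L$ disjoint pieces of equal length, each touching at most $2h/L$ coordinates.

\emph{Stacking.} In the latter case, group the pieces in pairs $(\m A_i,\m B_i)$, where $\m B_i$ touches no more coordinates than $\m A_i$. Choose $\m P$ to send the coordinates of every $\m B_i$ into those of $\m A_i$. This move halves the number of pieces. They remain disjoint and of equal length, and each still touches at most $2h/L$ coordinates. After $\ell$ such moves one piece remains. It is within $4h/L$ of the identity in nuclear norm, and we discard it.

In both cases $\m W$ is approximated with at most $32\ell L$ stages and error at most $2\ell\cdot44h/L+4h/L\le92\ell h/L$.

\emph{The whole product.} Let $h$ be the largest power of two not exceeding $\min(g,d/5)$. Pad $\m U$ with fewer than $h$ identity factors and cut it into $\lceil g/h\rceil\le10\lceil g/d\rceil$ segments of length $h$. Their total length is at most $2g$, so \eqref{e:add} gives the stated bounds. For the last claim take the least $L$ with $L/\ell\ge368\tau$, which is $O(\tau\log\tau)$. All factors used are scalar or are copies of the $\Gt_k$ and $\Gt_k^T$, so the proof also applies to blocks.\hfill$\blacksquare$

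\medskip
\noindent\textbf{Proof of Theorem~\ref{t:stages}.}
Let $s=\lfloor\tau/2\rfloor$ and $\lambda=s+2<\tau$. Then $D=\min(d,2g/\lambda)>2\epsilon d\ge2^\lambda$. Let $\m U$ be the direct sum of an identity and $\lfloor D/2^\lambda\rfloor$ normalized Walsh--Hadamard matrices of order $2^\lambda$. These occupy $n$ coordinates, where $\epsilon d<D/2\le n\le D$, and their butterfly factorizations use $n\lambda/2\le g$ factors.

If $\m V$ has at most $s$ stages, each of its columns is a unit vector with at most $2^s$ nonzero entries. Its inner product with a Hadamard column is at most $2^{(s-\lambda)/2}=1/2$. Each of the $n$ Hadamard columns therefore contributes at least $1$ to the squared error.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:work}.}
We build a product whose paths form an almost reversible random walk. An accurate $\m V$ must contain the factors of most paths in the right order, and reversibility will force it to repeat them.

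\emph{Step 1: parameters.} Put $\eta=\epsilon d$, so that $g=\tau\eta$ and $\eta\ge2^\tau$. Let $\lambda=\lceil3\log_2\tau\rceil$ and $\Delta=2^\lambda$. Let $r$ be the largest power of two with $\rho:=r\lambda\le\tau/30$, and let $a_{\max}=2^{15\rho}\le2^{\tau/2}$. If $C$ is large enough, then
\[
4\le r\le\Delta,\qquad\rho>\tau/60,\qquad384\rho^3\le\tau^3\le\Delta,\qquad\Delta a_{\max}\le\eta .
\]
Choose an even $N$ such that $n_0:=N\Delta/r$ lies in $[8\eta,9\eta]$. Then $N\ge ra_{\max}$. Put $m=\Delta-\Delta/r$.

\emph{Step 2: positive jumps that look symmetric.} There are $a_1,\dots,a_m\in\{1,\dots,a_{\max}\}$ with
\begin{equation}\label{e:sines}
\Big|\sum_{u\le m}\sin(a_u\theta)\Big|\le\Delta/\rho\qquad\text{for all }\theta\in\R .
\end{equation}
It suffices to consider $0<\theta\le\pi$. Draw the $a_u$ independently, giving the value $a$ a probability proportional to $1/a$. The normalizing sum is at least $\ln a_{\max}\ge10\rho$. In $\sum_{a\le a_{\max}}\sin(a\theta)/a$, the terms with $a\le1/\theta$ contribute at most $1$. The others contribute at most $\pi$ in absolute value by Abel summation, since sums of $\sin(a\theta)$ over intervals are bounded by $\pi/\theta$. Thus $|\E\sin(a_u\theta)|\le1/(2\rho)$.

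By Hoeffding's inequality, for fixed $\theta$ the sum in \eqref{e:sines} deviates from its mean by more than $\Delta/(4\rho)$ with probability at most $2e^{-\Delta/(32\rho^2)}\le2e^{-12\rho}$. Take a grid of at most $7\rho a_{\max}$ points within distance $1/(4\rho a_{\max})$ of every point of $[0,\pi]$. Since $14\rho a_{\max}e^{-12\rho}<1$ for $\rho\ge4$, some draw has no such deviation on the grid. The sum is $\Delta a_{\max}$-Lipschitz, so leaving the grid adds at most $\Delta/(4\rho)$. This proves \eqref{e:sines}.

\emph{Step 3: the product.} Set $a_u=N$ for $m<u\le\Delta$. For each \emph{lane} $u\in\{1,\dots,\Delta\}$, take one coordinate per residue modulo $a_u$. This uses
\[
n=\sum_ua_u\le n_0+\Delta a_{\max}\le10\eta\le d
\]
coordinates, and the others stay idle. A \emph{marked factor} $e$ has the block $\m X_e\oplus\m I_b$, so it multiplies one coordinate by its own orthogonal matrix $\m X_e$. The product $\m U$ consists of steps $j=1,\dots,N$, applied in this order. Step $j$ acts on the $\Delta$ coordinates $(u,\,j\bmod a_u)$ by
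\begin{enumerate}
\item[(i)] one marked factor on each coordinate;
\item[(ii)] a Walsh--Hadamard transform of order $\Delta$, made of $\lambda\Delta/2$ scalar factors;
\item[(iii)] $\lambda$ successive marked factors on each coordinate, those in lane $u$ forming the \emph{site} $(j,u)$;
\item[(iv)] a second Walsh--Hadamard transform.
\end{enumerate}
There are $N\Delta(2\lambda+1)\le3\rho n_0\le27\rho\eta\le g$ factors, and we pad with identities.

Free groups are residually finite. Hence the free group on the marked factors has a finite quotient in which all reduced words of length at most $\max(g,\Delta)$ are distinct. Let $b$ be its order and let the $\m X_e$ be given by its regular representation. Distinct reduced words of such length then give matrices that are orthogonal in the Frobenius inner product and have squared norm $b$.

\emph{Step 4: paths.} Expand $\m U$ over paths. A path starts at one of the $n$ coordinates and enters the first step that acts on it. In step $j$ it chooses a site in (ii) and an exit lane $u$ in (iv), and its amplitude is multiplied by $\pm1/\Delta$. It then enters step $j+a_u$, or ends if $j+a_u>N$. The \emph{mass} of a path is its squared amplitude. This is its probability, given its start, when all choices are uniform and independent.

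Call a path \emph{long} if it visits at least $r/4$ sites. There are $n_0/2\ge4\eta$ starting coordinates that lie in a lane $u>m$ and enter a step $j\le N/2$. From each, with probability at least $3/4$, the first $r/4$ exits avoid the lanes $u>m$. The path then advances by at most $ra_{\max}/4\le N/4$ during these exits and so is long. Thus the long paths have total mass at least $3\eta$.

Now let $\m V$ be $\epsilon$-accurate and assembled from $\m U$, with at most $\tau^3$ stages. Pad it to $\Delta$ stages. The \emph{word} of a path is the sequence of marked factors it meets. Call the path \emph{feasible} if copies of these factors, or of their transposes, occur in $\m V$ in this order at strictly increasing stages.

By (i) and (iii), different paths with the same endpoints have different words. These words contain no inverses, so they are reduced. Each $b\times b$ block of $\m V$ is a real linear combination of words in the $\m X_e^{\pm1}$ whose letters come from strictly increasing stages. Reducing a word only deletes letters, so the word of an infeasible path has coefficient zero in $\m V$. By orthogonality,
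\[
\eta b\ge\|\m V\m J-\m J\m U\|_F^2\ge b\cdot(\text{mass of the infeasible paths}).
\]
Hence the paths that are both long and feasible have mass at least $2\eta$.

\emph{Step 5: the walk on sites.} The successive sites of a path form a Markov chain with substochastic transition matrix
\[
\m Q\big((j,u),(j',u')\big)=\Delta^{-2}\,\#\{u''\le m:\ a_{u''}=j'-j\}.
\]
This is the tensor product of the averaging projection on the lanes with a finite Toeplitz matrix of symbol $\Delta^{-1}\sum_{u\le m}e^{\mathrm ia_u\theta}$. The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol. Write $\m Q^T=\m S+\m K$ with $\m S$ symmetric and $\m K$ skew-symmetric. Then $\m S$ has nonnegative entries and, by \eqref{e:sines},
\begin{equation}\label{e:SK}
\|\m S\|_2\le1,\qquad\|\m K\|_2\le1/\rho .
\end{equation}
The mass of the paths whose first site is $(j,u)$ is $f_{\rm in}(j,u)=\Delta^{-1}\#\{u':a_{u'}\ge j\}$. The entries of $f_{\rm in}$ sum to $n$, and $f_{\rm in}+\m Q^T\m 1=\m 1$.

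\emph{Step 6: arrival times.} Fix $\nu\in\{1,\dots,\lambda\}$. For a site $v$, let $\mathcal T_v$ be the set of stages of $\m V$ that contain a copy of the $\nu$th marked factor of $v$ or of its transpose. Along a path with sites $v_1,v_2,\dots$, define
\[
t_0=0,\qquad t_i=\min\{t\in\mathcal T_{v_i}:t>t_{i-1}\},\qquad\min\emptyset=\infty .
\]
On a feasible path all these times are finite. For $1\le t\le\Delta$, let $f_t(v)$ be the mass of the paths that visit $v$ with time $t$. It vanishes unless $t\in\mathcal T_v$, and Step~4 gives
\begin{equation}\label{e:first}
\sum_{t,v}f_t(v)\ge2\eta\cdot r/4=\eta r/2 .
\end{equation}
Put $F_t=f_1+\dots+f_t$, $F_0=0$ and $F=F_\Delta$. A visit with time at most $t$ is either the first visit of its path or follows a visit with time at most $t-1$. Since $t_i$ depends only on $v_1,\dots,v_i$, the Markov property gives, entrywise,
\[
F_t\le f_{\rm in}+\m Q^TF_{t-1}.
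\]
By induction $F_t\le\m 1$. Take the inner product with $f_t\ge0$ and sum over $t$:
\begin{equation}\label{e:energy}
\frac12\|F\|^2+\frac12\sum_t\|f_t\|^2=\sum_t\langle f_t,F_t\rangle\le n+\sum_{t'<t}\langle f_t,\m Sf_{t'}\rangle+\sum_{t'<t}\langle f_t,\m Kf_{t'}\rangle .
\end{equation}
By symmetry, nonnegativity and \eqref{e:SK}, the sum with $\m S$ is at most $\frac12\langle F,\m SF\rangle\le\frac12\|F\|^2$.

For the sum with $\m K$, note that each pair $t'<t$ lies in $I'\times I$ for exactly one pair of sibling dyadic intervals $I',I$ of $\{1,\dots,2^\lambda\}$. Write $f_I=\sum_{t\in I}f_t$. These vectors are nonnegative, so $\sum_I\|f_I\|^2\le\|F\|^2\le N\Delta$ when $I$ runs over one level. By \eqref{e:SK}, each of the $\lambda$ levels contributes at most
\[
\sum_{(I',I)}\frac{\|f_I\|\,\|f_{I'}\|}{\rho}\le\frac{N\Delta}{2\rho}.
\]
The total is at most $N\Delta/(2r)=n_0/2\le n/2$. So \eqref{e:energy} yields
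\begin{equation}\label{e:second}
\sum_{t,v}f_t(v)^2\le3n\le30\eta .
\end{equation}

\emph{Step 7: counting.} By \eqref{e:first}, \eqref{e:second} and the Cauchy--Schwarz inequality,
\[
\sum_v|\mathcal T_v|\ge\frac{(\eta r/2)^2}{30\eta}=\frac{\eta r^2}{120}.
\]
Different pairs $(v,\nu)$ count different factors of $\m V$. Summing over $\nu$, the number of factors is at least
\[
\frac{\lambda\eta r^2}{120}=\frac{\eta\rho^2}{120\lambda}\ge\frac{\tau g}{120\cdot3600\,\lambda},
\]
which is the first claim. A stage has at most $(d+w)/2$ factors, so the second claim follows when $\m V$ has at most $\tau^3$ stages. Otherwise it holds because $\tau^3\ge\epsilon\tau^2=\tau g/d$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:op}.}
Take $\m V_0$ from Theorem~\ref{t:inplace} and put $\m R=\m U\m V_0^T$. The matrix $\m R-\m I$ is normal, so the number $m$ of eigenvalues of $\m R$ at distance more than $\delta$ from $1$ is at most $184\ell g/(\delta L)$. Let $\m R_1$ agree with $\m R$ on their real invariant subspace and with the identity on its orthogonal complement. Then $\m V=\m R_1\m V_0$ satisfies $\|\m V-\m U\|_2=\|\m R_1-\m R\|_2\le\delta$.

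The matrix $\m R_1$ is a product of at most $m$ Householder reflections. Each takes at most $2\lceil\log_2d\rceil+1$ stages: a binary tree of rotations sends its normal vector to a coordinate axis, one factor changes that sign, and the tree is undone (compare \cite[Theorem~45]{AA}). The total number of stages is
\[
O\Big(\ell\,\Big(\frac{gL}{d}+\frac{g\log d}{\delta L}\Big)\Big).
\]
Choosing a power of two $L$ within a factor $2$ of $\sqrt{d\log d/\delta}$ gives the claim.\hfill$\blacksquare$

\end{document}
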